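# A Short Convergence Proof for Randomized Feasibility Methods with Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Nedić (2026) combine adaptive subgradient steps with Polyak steps on randomly sampled constraints. Their main result bounds the expected error of a parameter-free method for nonsmooth convex problems by an expression $\max\{A_1,\min\{A_2,A_3\}\}$, with $A_1=O(1/\sqrt T)$. We give a short, self-contained proof that uses telescoping sums and one application of Doob's inequality. The statement needs a small correction: a one-dimensional example violates it with the printed constants. We prove the bound $\max\{A_1,\min\{A_2,A_3\}+A_1/3\}$ under the same hypotheses, and in the stronger root-mean-square sense. It equals the printed bound when $\min\{A_2,A_3\}\le 2A_1/3$ and never exceeds $4/3$ times that bound. We also prove their strongly convex result, for every sufficiently large choice of its gradient bound.

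## 1. Introduction

This paper concerns the convex program

$$
\min f(x)\quad\text{subject to } x\in X\cap Y,\qquad X=\bigcap_{i=1}^m\{x\in\mathbb R^n\mid g_i(x)\le0\},\tag{P}
$$

in which projecting onto $Y$ is cheap and projecting onto $X$ is not. Chakraborty and Nedić (2026), cited below as [CN], follow each step on $f$ with a batch of steps on sampled constraints. We take their Theorem 5.3, on Distance over Weighted Subgradients (DoWS), as the main theorem. We also treat their Theorem 4.4, on strongly convex objectives, but not the tamed variant in their Theorem 5.5.

**Related Works:** The feasibility step and its contraction property go back to Polyak (1969; 2001) and Nedić (2011). The step size of DoWS is that of Khaled et al. (2023), which builds on Ivgi et al. (2023). The only earlier analysis of their combination that we know is the one in [CN].

Several ideas below are borrowed. Keeping the last term of the telescoped distances is due to Carmon and Hinder (2022) and Ivgi et al. (2023). The latter also control noise under monotone random weights through unweighted partial sums. Bounding the accumulated subgradients by the sum of the weights follows Mishchenko and Defazio (2024). Lemma A.2 is from Liu and Zhou (2023, Lemma 30), and our proof shortens the one in Moshtaghifar et al. (2025, Lemma A.1). Our reflected process is the recursion of Lindley (1952); Dubins et al. (2009) bound its expected maximum sharply. We prove everything we use from these works.

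**Contributions:** The proof of the main theorem is simplified in three places.

1. The feasibility analysis reduces to a one-step contraction. The reverse estimates and the geometric series behind [CN, Lemma 3.1(b)] are not needed.
2. One elementary inequality, Lemma A.1, bounds the error on both sides. For the upper bound, we measure squared distances relative to the first iterate. This removes the running maximum of distances to the solution and lowers the constant from $3$ to $2$.
3. The error is bounded along each sample path before its expectation is taken. The terms $A_2$ and $A_3$ then come from one line, with no case analysis.

The third point also repairs the original argument, which overlooks the dependence of the averaging weights on the samples. Proposition 5.4 shows that some correction of the printed statement is unavoidable.

**Flow of the paper:** Sections 2 and 3 give the assumptions and the feasibility lemma. Section 4 treats strongly convex objectives, and Section 5 states the main theorem. Its complete proof consists of Appendices A, B and D.1, and is independent of Section 4.

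**Notation:** Norms are Euclidean, $\Pi_Y$ is the projection onto $Y$, and $a^+=\max\{a,0\}$. We write $f^*$ for the optimal value of (P) and $x^*$ for a solution. The function $\delta(x)=\operatorname{dist}(x,X\cap Y)$ is convex and $1$-Lipschitz.

## 2. Assumptions and Error Bounds

The two assumptions on the constraints are those of [CN].

**Assumption 2.1.** Each $g_i:\mathbb R^n\to\mathbb R$ is convex, $Y$ is closed and convex, and $X\cap Y\neq\emptyset$.

**Assumption 2.2.** For some $c>0$, the sampled index $\omega\in\{1,\dots,m\}$ satisfies $\delta(x)^2\le c\,\mathbb E[g_\omega^+(x)^2]$ at every $x\in Y$.

An infeasible point can have a value below $f^*$, but only by an amount proportional to its infeasibility. Indeed, if $f$ is convex and has a subgradient of norm at most $M$ at $\Pi_{X\cap Y}[x]$, then

$$
f^*-f(x)\le f(\Pi_{X\cap Y}[x])-f(x)\le M\delta(x).\tag{1}
$$

## 3. Randomized Feasibility Update

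**Algorithm 1 (Randomized Feasibility).** The inputs are $v_k\in Y$, a sample size $N_k$, and $\beta\in(0,2)$. Start from $z=v_k$ and repeat the following $N_k$ times: draw a fresh index $\omega$, choose $d\in\partial g_\omega^+(z)$, and replace $z$ by

$$
z'=\Pi_Y\Big[z-\beta\,\frac{g_\omega^+(z)}{\|d\|^2}\,d\Big].
$$

The last point is the output $x_k$.

When $g_\omega^+(z)=0$ we set $z'=z$. Otherwise $d\ne0$, since $X$ is nonempty. Subgradients are selected measurably. Each $N_k$ has a prescribed law, and the sample sizes, indices and initial point are independent. Let $\mathcal F_k$ be generated by the initial point and the draws in the first $k$ calls. Given a bound $M_g$ on the norms of the subgradients $d$, put

$$
q=\frac{\beta(2-\beta)}{cM_g^2},\qquad \rho_k=\mathbb E\big[(1-q)^{N_k/2}\big].
$$

As in [CN], we take $q<1$, which can be arranged by enlarging $c$.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $v_k$ be $\mathcal F_{k-1}$-measurable.*

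*(a) No step of Algorithm 1 increases the distance to a point $x\in X\cap Y$. In particular, $\|x_k-x\|\le\|v_k-x\|$.*

*(b) If $\|d\|\le M_g$ at every step, then $\mathbb E[\delta(x_k)\mid\mathcal F_{k-1}]\le\rho_k\,\delta(v_k)$.*

The proof is in Appendix B. Both methods below have the form

$$
v_{k+1}=\Pi_Y[x_k-\alpha_ks_k],\qquad x_{k+1}=\text{Algorithm 1}(v_{k+1},N_{k+1}),\tag{2}
$$

with $s_k\in\partial f(x_k)$. Part (a) and the nonexpansiveness of $\Pi_Y$ give

$$
2\alpha_k\langle s_k,x_k-x^*\rangle\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+\alpha_k^2\|s_k\|^2.\tag{3}
$$

## 4. Strongly Convex and Smooth Objective Function

**Assumption 4.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and there are $0<\mu\le L$ such that, for $x,y\in Y$,

$$
\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .
$$

**Algorithm 2 (Gradient Method with Randomized Feasibility).** Given $x_0\in Y$ and $\epsilon>0$, run (2) with

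$$
s_k=\nabla f(x_k),\qquad \alpha_k=\min\Big\{\frac1{2(L-\mu)},\ \frac1L,\ \frac{\epsilon}{2\|s_k\|^2}\Big\}.
$$

Here a fraction with zero denominator is $+\infty$.

Let the constant $B_0>0$ bound $\|x_0\|$ and the norms of all $y\in Y$ with $f(y)\le f^*$. Put

$$
R=B_0+\|x^*\|,\qquad K=\{y\in Y\mid\|y-x^*\|\le R\},\qquad M=\max_K\|\nabla f\|.
$$

The proof shows that all points generated stay in $K$, so a bound $M_g$ exists.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold. There is a constant $M_*\ge M$, depending only on (P), $L$ and $R$, with the following property. For any positive $M_f\ge M_*$ and any $\epsilon>0$, set*

$$
\bar\alpha=\min\Big\{\frac1{2(L-\mu)},\frac1L,\frac\epsilon{2M_f^2}\Big\},\qquad\gamma=1-\bar\alpha\mu,\qquad
\bar x_k=\frac{\sum_{t=1}^k\gamma^{k-t}\alpha_tx_t}{\sum_{t=1}^k\gamma^{k-t}\alpha_t}.
$$

*If $\rho_t\le\epsilon/(RM_f)$ for $1\le t\le k$ and $\gamma^k\le\epsilon/(\epsilon+\mu R^2)$, then $\mathbb E|f(\bar x_k)-f^*|\le\epsilon$.*

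The proof, with an explicit $M_*$, is in Appendix C. The condition on $k$ is exactly the threshold $k\ge\ln(1+\mu R^2/\epsilon)/\ln(1/\gamma)$ of [CN, Appendix D.4]. Their statement abbreviates it to $O(\ln(1/\epsilon))$, suppressing the dependence of $\gamma$ on $\epsilon$.

In [CN], $M_f$ is an unspecified bound on the gradients along the iterates. It cannot be taken to be the least such bound. For example, let $Y=\mathbb R$, $f(x)=(x-1)^2/2$, $m=1$, $g_1(x)=x$, $\beta=0.1$, $N_t=1$, $x_0=0.9$ and $\epsilon=0.2$. With $L=\mu=1$, every iterate equals $0.9$. The choices $M_f=0.1$ and $R=2$ meet the sampling condition, yet the error is $0.495$. We do not decide whether $M_*=M$ always suffices.

## 5. Parameter-free Step Size for a Convex Nonsmooth Objective Function

### 5.1. DoWS with Randomized Feasibility

**Assumption 5.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, and $Y$ has diameter at most $D$.

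By compactness, a solution $x^*$ and a bound $M_g$ exist. Let $s_f(x)\in\partial f(x)$, and let $M_f$ be any bound on $\|s_f\|$ over $Y$.

**Algorithm 3 (DoWS with Randomized Feasibility).** Given $v_1\in Y$ and $0<r\le D$, obtain $x_1$ from Algorithm 1. Set $\bar r_0=r$ and $p_0=0$. For $k=1,\dots,T$, run (2) with $s_k=s_f(x_k)$ and

$$
\bar r_k=\max\{\bar r_{k-1},\|x_k-x_1\|\},\qquad p_k=p_{k-1}+\bar r_k^2\|s_k\|^2,\qquad\alpha_k=\frac{\bar r_k^2}{\sqrt{p_k}}.
$$

If $p_k=0$, take $v_{k+1}=x_k$. Define $\bar r_{T+1}$ by the same rule, and output $\bar x_\tau$, where

$$
W_k=\sum_{i=1}^k\bar r_i^2,\qquad\tau\in\operatorname*{argmin}_{1\le k\le T}\frac{\bar r_{k+1}^2}{W_k},\qquad\bar x_\tau=\frac1{W_\tau}\sum_{k=1}^\tau\bar r_k^2x_k .
$$

With the abbreviation

$$
\lambda=\frac1T\Big(\frac Dr\Big)^{2/T}\ln\frac{eD^2}{r^2}\ \ge\ \frac1T,
$$

the three quantities of [CN] are

$$
A_1=3DM_f\lambda\sqrt T,\qquad A_2=DM_f\max_{1\le k\le T}\rho_k,\qquad A_3=DM_f\lambda\sum_{k=1}^T\rho_k .
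$$

**Theorem 5.2.** *Under Assumptions 2.1, 2.2 and 5.1, for every $T\ge1$,*

$$
\mathbb E|f(\bar x_\tau)-f^*|\le\big(\mathbb E|f(\bar x_\tau)-f^*|^2\big)^{1/2}\le\max\Big\{A_1,\ \min\{A_2,A_3\}+\tfrac13A_1\Big\}.
$$

The proof is in Appendix D.1.

### 5.2. Comparison with the Printed Bound

Under the same assumptions, [CN, Theorem 5.3] asserts that

$$
\mathbb E|f(\bar x_\tau)-f^*|\le\max\{A_1,\min\{A_2,A_3\}\}.\tag{4}
$$

**Corollary 5.3.** *Inequality (4) always holds with its right side multiplied by $4/3$. It holds as printed in each of these cases:*

*(a) $\min\{A_2,A_3\}\le\frac23A_1$, and in particular whenever $\sum_{k=1}^T\rho_k\le2\sqrt T$;*

*(b) the constant $M_f$, which the algorithm does not use, is at least $\frac43\sup_Y\|s_f\|$.*

Case (a) covers every $T$ if $N_k\ge\ln k/\ln\frac1{1-q}$, since then $\rho_k\le k^{-1/2}$. It covers all large $T$ for any schedule with summable $\rho_k$, including the polynomially growing schedules proposed in [CN].

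**Proposition 5.4.** *There is an instance with $n=m=1$ that satisfies Assumptions 2.1, 2.2 and 5.1 and violates (4) when $M_f=\sup_Y\|s_f\|$.*

The proofs are in Appendices D.2 and D.3. The example exploits a step in [CN, Appendix E.1] that replaces $\delta(x_k)$ by a bound on its mean inside the weighted average. This is not valid, because the weights and $\tau$ depend on the same samples as $\delta(x_k)$.

## 6. Conclusion

Beyond the subgradient inequality and the feasibility contraction, the guarantee for DoWS rests on two properties of its averaging weights: they are nondecreasing, and none exceeds $\lambda$. These give the rate claimed in [CN] for all the sampling laws allowed there. The dependence between weights and samples costs at most $A_1/3$. This cost cannot be removed altogether, though we do not claim that its size is optimal.

## Appendix A. Auxiliary Results on Sequences

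**Lemma A.1.** *If $0\le a_1\le\dots\le a_t$ and $Q_0,\dots,Q_t\ge0$, then $\sum_{k=1}^ta_k(Q_k-Q_{k-1})\le a_tQ_t$.*

*Proof.* With $a_0=0$, the $k$th term is at most $a_kQ_k-a_{k-1}Q_{k-1}$. ∎

**Lemma A.2.** *In Algorithm 3, $\eta:=\bar r_{\tau+1}^2/W_\tau\le\lambda$.*

*Proof.* Put $\theta_k=\bar r_k^2/\bar r_{k+1}^2$ and $u_k=\eta W_k/\bar r_{k+1}^2$, with $u_0=0$. Both lie in $[0,1]$, the latter by the choice of $\tau$. Since $u_k=\theta_k(u_{k-1}+\eta)$,

$$
\eta\theta_k=u_k-u_{k-1}+(1-\theta_k)u_{k-1}\le u_k-u_{k-1}-\ln\theta_k .
$$

Sum over $k\le T$. As $\prod_{k=1}^T\theta_k\ge r^2/D^2$, the arithmetic–geometric mean inequality gives

$$
\eta T(r/D)^{2/T}\le\eta\sum_{k=1}^T\theta_k\le1+\ln(D^2/r^2).\qquad∎
$$

## Appendix B. Missing Proof of Section 3

*Proof of Lemma 3.1.* For $x\in X\cap Y$, convexity gives $\langle d,z-x\rangle\ge g_\omega^+(z)$. Expanding the square, a step with $g_\omega^+(z)>0$ therefore satisfies

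$$
\|z'-x\|^2\le\|z-x\|^2-\beta(2-\beta)\,g_\omega^+(z)^2/\|d\|^2 .
$$

The other steps do not move, so (a) follows.

For (b), take $x=\Pi_{X\cap Y}[z]$, use $\|d\|\le M_g$, and average over $\omega$. Assumption 2.2 yields $\mathbb E_\omega[\delta(z')^2]\le(1-q)\delta(z)^2$. Hence

$$
\mathbb E[\delta(x_k)^2\mid\mathcal F_{k-1},N_k]\le(1-q)^{N_k}\delta(v_k)^2.
$$

Take square roots, apply Jensen's inequality, and average over $N_k$. ∎

## Appendix C. Missing Proof of Section 4

*Proof of Theorem 4.2.*

*Boundedness.* Assumption 4.1, the optimality condition for the projection defining $v_{t+1}$, and $\alpha_tL\le1$ give

$$
\begin{aligned}
2\alpha_t(f(v_{t+1})-f^*)&\le2\alpha_t\langle s_t,v_{t+1}-x^*\rangle+\|v_{t+1}-x_t\|^2\\
&\le\|x_t-x^*\|^2-\|v_{t+1}-x^*\|^2 .
\end{aligned}
$$

So either $f(v_{t+1})\le f^*$, which places $v_{t+1}$ in $K$, or $v_{t+1}$ is closer to $x^*$ than $x_t$ is. By Lemma 3.1(a) and induction, all points generated lie in $K$. In particular, $\alpha_t\ge\bar\alpha$.

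*Upper bound.* By (3), strong convexity and $\alpha_t\|s_t\|^2\le\epsilon/2$,

$$
2\alpha_t\big(f(x_t)-f^*-\epsilon/4\big)\le\gamma\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2 .
$$

Multiply by $\gamma^{k-t}$ and sum over $1\le t\le k$. Since $\sum_t\gamma^{k-t}\alpha_t\ge(1-\gamma^k)/\mu$, convexity gives, surely,

$$
f(\bar x_k)-f^*\le\frac\epsilon4+\frac{\mu R^2\gamma^k}{2(1-\gamma^k)}\le\frac{3\epsilon}4 .
$$

*Lower bound.* It remains to show that $\mathbb E(f^*-f(\bar x_k))^+\le\epsilon/4$. If $\nabla f(x^*)=0$, this expectation vanishes and $M_*=M$ works. Otherwise no feasible point is stationary, so

$$
\sigma:=\min_{x\in K}\big(\|\nabla f(x)\|+L\delta(x)\big)\in(0,M].
$$

Put $\rho=\epsilon/(RM_f)$. Lemma 3.1(b) gives $\mathbb E\delta(x_t)\le\rho R\le\epsilon/M$ for $1\le t\le k$. Multiplying $\sigma\le\|s_t\|+L\delta(x_t)$ by $\alpha_t\|s_t\|$ shows that

$$
\sigma\alpha_t\|s_t\|\le\epsilon/2+M\delta(x_t).
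$$

Thus $\mathbb E\delta(v_{t+1})\le\mathbb E[\delta(x_t)+\alpha_t\|s_t\|]\le3\epsilon/\sigma$. A second use of Lemma 3.1(b) gives

$$
\mathbb E\delta(x_t)\le\rho\min\{R,3\epsilon/\sigma\}\qquad(2\le t\le k).
$$

Any two step sizes have ratio at most $\kappa=\max\{1,2M^2/(L\epsilon)\}$. The weight of $x_t$ in $\bar x_k$ is therefore at most the deterministic number $\kappa\gamma^{k-t}/\sum_{j=1}^k\gamma^{k-j}$. Use this for $t\ge2$, and bound the weight of $x_1$ by one. By (1) and the convexity of $\delta$,

$$
\mathbb E(f^*-f(\bar x_k))^+\le M\rho\big(R+\kappa\min\{R,3\epsilon/\sigma\}\big)\le M\rho\Big(2R+\frac{6M^2}{L\sigma}\Big).
$$

Here (1) applies because $\Pi_{X\cap Y}$ maps $K$ into $K$. The right side is at most $\epsilon/4$ when $M_f\ge M_*:=8M+24M^3/(L\sigma R)$. ∎

## Appendix D. Missing Proofs of Section 5

### D.1. Proof of Theorem 5.2

We use Doob's inequality: a nonnegative square-integrable submartingale satisfies $\mathbb E\max_{k\le T}Q_k^2\le4\,\mathbb EQ_T^2$ (Durrett, 2019, Section 4.4).

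*Upper bound.* Write $\bar r=\bar r_{\tau+1}\le D$ and $H=2D\bar r-\bar r^2$. If $x,y\in Y$ and $\|x-y\|\le\bar r$, then

$$
\|x-x^*\|^2-\|y-x^*\|^2=2\langle x-y,x-x^*\rangle-\|x-y\|^2\le H,
$$

because $2Dt-t^2$ increases on $[0,D]$. Applying this to $x_1$ and $x_{k+1}$ in both orders shows that

$$
P_k:=H+\|x_1-x^*\|^2-\|x_{k+1}-x^*\|^2\in[0,2H]\qquad(0\le k\le\tau).
$$

Multiply (3) by $\sqrt{p_k}$. Convexity and $(p_k-p_{k-1})/\sqrt{p_k}\le2(\sqrt{p_k}-\sqrt{p_{k-1}})$ give, for $1\le k\le\tau$,

$$
2\bar r_k^2(f(x_k)-f^*)\le\sqrt{p_k}\,(P_k-P_{k-1})+2\bar r^2\big(\sqrt{p_k}-\sqrt{p_{k-1}}\big).
$$

This also holds if $p_k=0$, since then $s_k=0$ and $f(x_k)\le f^*$. By Lemma A.1, the right sides sum to at most $(2H+2\bar r^2)\sqrt{p_\tau}=4D\bar r\sqrt{p_\tau}$. Jensen's inequality, $p_\tau\le M_f^2W_\tau$, Lemma A.2 and $\lambda T\ge1$ now yield

$$
f(\bar x_\tau)-f^*\le\frac{2DM_f\,\bar r}{\sqrt{W_\tau}}\le2DM_f\sqrt\lambda\le\tfrac23A_1 .\tag{5}
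$$

*Lower bound.* Define

$$
\xi_k=\delta(x_k)-\mathbb E[\delta(x_k)\mid\mathcal F_{k-1}],\qquad Q_0=0,\qquad Q_k=(Q_{k-1}+\xi_k)^+ .
$$

By Lemma 3.1(b), almost surely $\delta(x_k)\le D\rho_k+Q_k-Q_{k-1}$. The weights $w_k=\bar r_k^2/W_\tau$, $k\le\tau$, are nondecreasing, sum to one, and are at most $\lambda$ by Lemma A.2. So (1), the convexity of $\delta$ and Lemma A.1 give

$$
f^*-f(\bar x_\tau)\le M_f\sum_{k=1}^\tau w_k\big(D\rho_k+Q_k-Q_{k-1}\big)\le\min\{A_2,A_3\}+M_f\lambda Q_\tau .\tag{6}
$$

*Expectation.* Inequalities (5) and (6) hold along sample paths, so $\tau$ need not be a stopping time. Together they give

$$
|f(\bar x_\tau)-f^*|\le\max\big\{\tfrac23A_1,\min\{A_2,A_3\}\big\}+M_f\lambda\max_{k\le T}Q_k .\tag{7}
$$

Given $\mathcal F_{k-1}$, the variable $\xi_k$ has mean zero and variance at most $D^2/4$, because $0\le\delta(x_k)\le D$. Hence $(Q_k)$ is a nonnegative submartingale with $\mathbb EQ_k^2\le\mathbb EQ_{k-1}^2+D^2/4$. By Doob's inequality, $\mathbb E\max_{k\le T}Q_k^2\le TD^2$.

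The last term of (7) thus has $L^2$ norm at most $DM_f\lambda\sqrt T=A_1/3$. The triangle inequality in $L^2$ completes the proof. ∎

### D.2. Proof of Corollary 5.3

The bound of Theorem 5.2 is at most $4/3$ times the right side of (4), and equals it when $\min\{A_2,A_3\}\le\frac23A_1$. The condition $\sum_k\rho_k\le2\sqrt T$ gives $A_3\le\frac23A_1$. For (b), apply the first assertion with $\frac34M_f$ in place of $M_f$; each $A_i$ is proportional to $M_f$. ∎

### D.3. Proof of Proposition 5.4

Take $Y=[0,1]$, $f(x)=-x$ and $g_1(x)=x$. Then $X\cap Y=\{0\}$ and $D=M_f=M_g=c=1$, and the error at $x\in Y$ equals $x$. Let $\beta=0.01$. Each feasibility step multiplies the current point by $b=0.99=\sqrt{1-q}$.

Set $T=100$, $r=1/2$ and $v_1=1$. Let $N_k=2$ for $k\ne100$. Let $N_{100}$ equal $200$ with probability $(b-b^2)/(b-b^{200})\in(0,1)$, and $1$ otherwise. Then $\rho_k=b^2$ for every $k$, so $A_3\ge A_2=b^2=0.9801$. Also $A_1=0.3\cdot4^{0.01}\ln(4e)<0.73$. The right side of (4) is therefore $b^2$.

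As long as $\bar r_k=1/2$, the step size is $\alpha_k=1/(2\sqrt k)\ge0.05>1-b^2$. By induction, $x_k=b^2$, $\bar r_k=1/2$ and $v_{k+1}=1$ for $k\le99$. Two outcomes remain.

- If $N_{100}=1$, then $x_{100}=b$, $x_{101}=b^2$ and $\bar r_{101}=1/2$. Hence $\tau=100$ and $\bar x_\tau=b^2+(b-b^2)/100>b^2$.
- If $N_{100}=200$, then $\bar r_{100}^2=(b^2-b^{200})^2>1/2$. The ratio $\bar r_{k+1}^2/W_k$ equals $1/k$ for $k\le98$. For $k=99,100$ it is at least $\bar r_{100}^2/(99/4+\bar r_{100}^2)>2/101>1/98$. Hence $\tau=98$ and $\bar x_\tau=b^2$.

The first outcome has positive probability, so $\mathbb E|f(\bar x_\tau)-f^*|>b^2$, contrary to (4). ∎
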